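# THE NUMBER OF LINEAR PROGRAMS NEEDED FOR APPROXIMATE CONCAVE QUADRATIC GLOBAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

We study separable concave quadratic minimization over a polytope, with $n$ nonlinear variables and any number of linear variables. As in the work of Phillips and Rosen, the tolerance $\varepsilon$ is scaled by means of the enclosing hyperrectangle. For fixed $\varepsilon$, and for methods that reach the polytope only through linear programs, the optimal worst case number of linear programs is shown to be $B^{n+o(n)}$. The constant $B$ is given by a one-dimensional rate-distortion formula. It is attained by a multiple-cost-row linear program whose rows can all be solved in parallel, and branching, added constraints and randomization cannot lower it. As $\varepsilon\to0$, rectangular subdivision with the usual linear underestimators loses a factor of at least $\sqrt{\pi e/2}-o(1)$ per variable. We also consider arbitrary algorithms on explicit problems of input length $L$. A running time $A^nL^{O(1)}$, with $A$ below a stated constant exceeding $\max\{1,B/\sqrt e\}$, would give an exponential improvement on exhaustive search for the satisfiability of general polynomial-size circuits.

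*Key words*: Global minimization, concave quadratic programming, multiple-cost-row linear programs, rate-distortion theory, lower bounds.

## 1. Introduction

Our subject is the problem

$$(\mathrm{SQ})\qquad \operatorname*{global\,min}_{(x,y)\in\Omega}\ \psi(x,y)=\varphi(x)+d^{\mathrm t}y,\qquad \varphi(x)=-\sum_{i=1}^n w_i(x_i-\theta_i)^2,$$

where $w_i>0$ and $\Omega\subset\mathbb R^n\times\mathbb R^k$ is a nonempty polytope. The number $k$ of linear variables may be far larger than $n$. We scale $x$ so that the hyperrectangle $R_x$ enclosing the projection of $\Omega$ is $[-1,1]^n$.

Let $\psi^*$ be the minimum value. Let $\Delta\varphi$ be the larger of the range of $\varphi$ on $R_x$ and the range of $d^{\mathrm t}y$ on $\Omega$. Following Phillips and Rosen (1988), call a feasible point *$\varepsilon$-approximate* if its value is at most $\psi^*+\varepsilon\Delta\varphi$. Put

$$W=\sum_i w_i,\qquad \eta_i=\min\{1,|\theta_i|\},\qquad \sigma=\frac{W}{\sum_i w_i(1+\eta_i)^2}\in[\tfrac14,1].$$

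Then $\Delta\varphi\ge W/\sigma$, and one linear underestimator gives a $\sigma$-approximate point (Rosen and Pardalos, 1986). For smaller $\varepsilon$, the parallel branch and bound method of Phillips and Rosen solves fewer than $2(n+1)(4n\sigma/\varepsilon)^{n/2}$ linear programs. A distinctive feature of their method is that many cost rows share one feasible region, which is changed only on branching.

A uniform mesh already lowers the count to $\lceil\sqrt{\sigma/\varepsilon}\,\rceil^n$. We ask for the true factor by which each additional nonlinear variable multiplies the work, and whether it is ever necessary to change the feasible region.

The answer is a function $B$ of $\tau=\varepsilon/\sigma$. For fixed $\tau<1$ and every $A>B(\tau)$, it suffices to solve $O(A^n)$ linear programs over $\Omega$ itself (Theorem 1). Every method that examines $\Omega$ only through linear programs needs at least $(B(\tau)^n-3)/2$ of them in the worst case (Theorem 2). Rectangular subdivision with the usual underestimators has base at least $\tau^{-1/2}$ (Theorem 3).

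An algorithm that reads the constraints is not covered by Theorem 2. For such algorithms we give a reduction from circuit satisfiability (Theorem 4). A running time $A^nL^{O(1)}$, where $L$ is the input length, beats exhaustive search on circuits whenever $A$ is less than

$$B_0=B\exp\left(-\tfrac12(1-B^{-2})\right).$$

The problems in this reduction have exponentially many linear variables, with an arbitrarily small exponent.

As an illustration take $\varepsilon=0.001$, the tolerance in the experiments of Phillips and Rosen, and $\sigma=1$. Their bound has base 316 when $n=25$, and rectangular subdivision has base at least 31.6. In comparison, $15.3<B<16.4$ and $B_0>9.2$.

Mesh methods with a different scaling of the tolerance were analyzed by Vavasis (1992) and Del Pia (2018, 2026). Pirani (2026) bounds the number of subproblems in d.c. minimization by packing numbers. He also identifies a covering number as the cost of uniformly approximating a quadratic, but does not derive a lower bound for optimization. Our proof of Theorem 2 hides a vertex, as is usual in oracle lower bounds for convex bodies (Bárány and Füredi, 1987; Brieden et al., 2001). What is new in Theorems 1 and 2 is the exact base at each tolerance.

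For explicit problems, Bellare and Rogaway (1995) proved that general quadratic programs are hard to approximate at constant tolerance. Knauer, König and Werner (2015) and Ari and Hildebrand (2026) give hardness results in terms of the dimension. These results do not bound the base at a fixed tolerance. Our reduction starts from general circuits, so its force does not depend on the exponential time hypothesis or its strong form (on whose standing see MIT Hardness Group et al., 2026). It combines multilevel concatenated codes of Blokh–Zyablov type, in the list decoding form of Guruswami and Rudra (2009), with the local distributions of Sherali and Adams (1990) and a checksum argument adapted from Kalai, Raz and Rothblum (2014).

Sections 2 and 3 introduce the linear programs and the function $B$. The algorithm is given in Section 4, shown to be optimal in Section 5, and compared with rectangular subdivision in Section 6. Sections 7 to 9 contain the reduction.

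## 2. The tangent linear programs

Throughout, fix a rational $\eta\in[0,1]$, put $\sigma_0=(1+\eta)^{-2}$, and consider problems with $\sigma\le\sigma_0$. The choice $\eta=0$ admits every problem. Fix a rational $\varepsilon\in(0,\sigma_0)$ and put $\tau=\varepsilon/\sigma_0$. Since $\tau W\le\varepsilon\Delta\varphi$, an error of $\tau W$ is always acceptable.

Write $\|u\|_w^2=\sum_iw_iu_i^2$. For each $z\in\mathbb R^n$ the function

$$\Gamma_z(x,y)=\psi(x,y)+\|x-z\|_w^2$$

is affine. Let $v_z$ solve

$$(\mathrm{LP}_z)\qquad \min_{(x,y)\in\Omega}\Gamma_z(x,y).$$

Comparison with a global minimizer $(x^*,y^*)$ gives

$$\psi(v_z)\le\Gamma_z(v_z)\le\psi^*+\|x^*-z\|_w^2. \tag{1}$$

The usual linear underestimator on a hyperrectangle with center $z$ and half-widths $r_i$ is $\Gamma_z-\sum_iw_ir_i^2$. So these are the cost rows used by Phillips and Rosen. By (1), each of them serves a whole ellipsoid about $z$.

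All lower bounds will be proved on *standard* problems. These have $R_x=[-1,1]^n$ and $\varphi(x)=-\|x-\eta\mathbf 1\|^2$, and the range of $d^{\mathrm t}y$ is at most $F=(1+\eta)^2n$. For a standard problem,

$$\sigma=\sigma_0,\qquad \Delta\varphi=F,\qquad \varepsilon\Delta\varphi=\tau n.$$

We use the grid $J_h=\{-1,-1+2h,\dots,1\}$, where $1/h$ is an integer. Every point of $[-1,1]$ is within $h$ of $J_h$.

## 3. The growth constant

For a probability distribution $P$ on $[-1,1]$ and $s>0$, define

$$\Phi_P(s)=\max_{z\in\mathbb R}\int e^{-s(x-z)^2}\,dP(x),\qquad B(\tau)=\sup_{s>0}\ \sup_P\ \frac{e^{-s\tau}}{\Phi_P(s)}.$$

The maximum over $z$ is attained in $[-1,1]$. The expression is modeled on the dual formula of rate-distortion theory (Berger, 1971). In this section $\tau$ is treated as a real variable.

The number $\sqrt{s/\pi}\,\Phi_P(s)$ is the largest value of the density obtained by smoothing $P$ with a Gaussian of variance $1/(2s)$. Further smoothing cannot increase it. Hence

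$$\Phi_P(s')\le\sqrt{s/s'}\,\Phi_P(s)\qquad\text{for }0<s'\le s. \tag{2}$$

**Lemma 1.** *If $0<\tau\le\tau'$, then $B(\tau')\le B(\tau)\le\sqrt{\tau'/\tau}\,B(\tau')$. In particular $B$ is continuous. For $0<\tau\le1$,*

$$\max\left\{e^{(1-\tau)/2},\ \sqrt{\frac{2}{\pi e\tau}}\right\}\le B(\tau)\le\min\left\{\frac1{\sqrt\tau},\ 1+\sqrt{\frac{2}{\pi e\tau}}\right\}.$$

**Proof.** Monotonicity is clear, and the other comparison is (2) with $s'=s\tau/\tau'$. Taking $z=0$ shows that $\Phi_P(s)\ge e^{-s}$. Thus $B(1)\le1$, and so $B(\tau)\le\tau^{-1/2}$.

If $P$ is uniform on $\{-1,1\}$, then $\Phi_P(\frac12)=\max_ze^{-(1+z^2)/2}\cosh z=e^{-1/2}$. If $P$ is uniform on $[-1,1]$, then $\Phi_P(s)\le\frac12\sqrt{\pi/s}$. Both lower bounds follow, since

$$\max_{s>0}\ 2\sqrt{s/\pi}\,e^{-s\tau}=\sqrt{2/(\pi e\tau)}.$$

For any $P$, the integral in the definition of $\Phi_P(s)$ is at most $\Phi_P(s)e^{-su^2}$ at $z=\pm(1+u)$, $u\ge0$. Integrating over $z$ gives $\sqrt{\pi/s}\le\Phi_P(s)(2+\sqrt{\pi/s})$. Therefore $1/\Phi_P(s)\le1+2\sqrt{s/\pi}$, which gives the last bound. □

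The last estimate parallels the bound of McKellips (2004) for peak-limited channels. The next two lemmas show that $B(\tau)$ is the growth rate of the number of balls of radius $\sqrt{\tau b}$ needed to cover $[-1,1]^b$.

**Lemma 2.** *Let $1<A<B(\tau)$. There is a distribution $P$ on $[-1,1]$, with finite rational support and dyadic probabilities, such that for all $b\ge1$, $z\in\mathbb R^b$ and $D\ge\tau$,*

$$P^b\{x:\|x-z\|^2\le Db\}\le\left(A^{-1}\sqrt{D/\tau}\right)^b.$$

**Proof.** Choose $s$ and $P$ with $e^{s\tau}\Phi_P(s)<1/A$. The functions $x\mapsto e^{-s(x-z)^2}$ are bounded and Lipschitz uniformly in $z$, so $P$ may be taken of the stated form. Put $s'=s\tau/D$. Markov's inequality for $e^{-s'\|x-z\|^2}$ bounds the probability by $(e^{s'D}\Phi_P(s'))^b$. Now apply (2). □

**Lemma 3.** *Let $A>B(\tau)$. For some $b$ there is a set $Z\subset\mathbb Q^b$, with $|Z|\le A^b$, such that every $x\in[-1,1]^b$ satisfies $\|x-z\|^2\le\tau b$ for some $z\in Z$.*

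**Proof.** Choose $0<D<\tau$ with $B(D)<A$. For a distribution $P$ on $J_h$, let $I_P$ be the least mutual information $I(X;Y)$, in natural logarithms, over $J_h$-valued pairs with $X\sim P$ and $\mathbb E(X-Y)^2\le D$.

We use the type covering lemma (Berger, 1971; Csiszár and Körner, 2011, Lemma 9.1). It states that for each $\delta>0$, all sufficiently large $b$, and every $P$, the words of $J_h^b$ with empirical distribution $P$ lie within squared distance $Db$ of a set of at most $e^{b(I_P+\delta)}$ words.

The program defining $I_P$ is convex in the conditional law of $Y$, and $Y=X$ satisfies its distortion constraint strictly. So there is a multiplier $s\ge0$ with

$$I_P=\min_Y\left[I(X;Y)+s\,\mathbb E(X-Y)^2\right]-sD.$$

The choice $Y=X$ shows that $sD\le\ln|J_h|$. If $s=0$, then $I_P=0$. Suppose $s>0$. Every distribution $P'$ on $J_h$ satisfies

$$\max_{z\in J_h}\sum_xP'(x)e^{-s(x-z)^2}\ge e^{-4sh}\Phi_{P'}(s)\ge e^{-4sh-sD}/B(D).$$

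By the minimax theorem there is a distribution $Q$ on $J_h$ for which $c(x)=\sum_zQ(z)e^{-s(x-z)^2}$ has this same lower bound at every $x\in J_h$. Given $X=x$, let $Y=z$ with probability $Q(z)e^{-s(x-z)^2}/c(x)$. Mutual information is at most the mean relative entropy of this conditional law from $Q$. Hence $I(X;Y)+s\,\mathbb E(X-Y)^2\le-\mathbb E\ln c(X)$, and

$$I_P\le\ln B(D)+4h\ln|J_h|/D.$$

Take $h$ so small that the right side is less than $\ln A$ and $D+4h\le\tau$. There are at most $(b+1)^{|J_h|}$ empirical distributions, so for large $b$ at most $A^b$ words cover all of $J_h^b$. Rounding a point of the cube to $J_h^b$ changes its squared distance from a word by at most $4hb$. □

## 4. The parallel covering algorithm

Given $A>B(\tau)$, choose $\tau'<\tau$ with $B(\tau')<A$, and choose $h$ with $h^2\le\tau-\tau'$. Let $b$ and $Z$ be given by Lemma 3 for $\tau'$ and $A$. These choices do not depend on the problem.

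**Cover($\psi,\Omega$)**

1. Compute $R_x$, scale it to $[-1,1]^n$, and order the variables so that $w_1\ge\dots\ge w_n$.
2. Cut the indices into consecutive blocks of length $b$. Call the first block, and an incomplete last block, *special*. Let $Z_n$ consist of the vectors whose special blocks have entries in $J_h$ and whose other blocks belong to $Z$.
3. Solve $\mathrm{LP}_z$ for all $z\in Z_n$ in parallel.
4. Return the best $v_z$, together with the lower bound $\min_z\Gamma_z(v_z)-\tau W$.

**Theorem 1.** *Fix $A>B(\tau)$. On every problem with $\sigma\le\sigma_0$, Cover returns an $\varepsilon$-approximate point and a valid lower bound after solving $O(A^n)$ linear programs, all over $\Omega$. For rational data of length $L$ it runs in time $A^nL^{O(1)}$.*

**Proof.** We have $|Z_n|\le|J_h|^{2b}A^n$. Choose $z\in Z_n$ nearest to $x^*$ in each block. The special blocks contribute at most $h^2W$ to $\|x^*-z\|_w^2$. Any other block contributes at most $\tau'b$ times its largest weight, and hence at most $\tau'$ times the total weight of the preceding block. Thus $\|x^*-z\|_w^2\le\tau W$, and (1) gives the claims. □

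The cost rows in step 3 are all known as soon as $R_x$ is known. The processors therefore need not communicate until step 4.

## 5. A lower bound on the number of linear programs

An *LP method* is given $\psi$, $R_x$ and $\Delta\varphi$, and learns about $\Omega$ only by queries. A query consists of a linear objective and an arbitrary polyhedron $\Pi$. The reply is some optimal point over $\Omega\cap\Pi$, or the statement that this set is empty. The method must work whichever optimal points are returned. It may choose queries adaptively, use random numbers, and do unlimited computation between queries.

**Theorem 2.** *Suppose an LP method makes at most $\nu$ queries and finds an $\varepsilon$-approximate point with probability at least $\frac12$ on every standard problem with $n$ nonlinear variables and one linear variable. Then*

$$\nu\ge\tfrac12\left(B(\tau)^n-3\right).$$

**Proof.** Let $1<A<B(\tau)$. Choose rationals $\tau<\tau_1<\tau_2<1$ with $B(\tau_2)>A$, and choose $h$ with $h^2\le\tau_2-\tau_1$. Let $\psi(x,y)=y-\|x-\eta\mathbf1\|^2$. Let $\Omega_0$ be the convex hull of the points

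$$(x,\ \|x-\eta\mathbf1\|^2+\tau_1n)\quad\text{and}\quad(x,\ F+\tau_1n),\qquad x\in J_h^n.$$

This is a standard problem, and by concavity $\psi\ge\tau_1n$ on $\Omega_0$. For $\xi\in[-1,1]^n$ put

$$p_\xi=(\xi,\|\xi-\eta\mathbf1\|^2),\qquad\Omega_\xi=\operatorname{conv}(\Omega_0\cup\{p_\xi\}).$$

The minimum over $\Omega_\xi$ is $0$. This problem is standard whenever $\|\xi-\eta\mathbf1\|^2\ge\tau_1n$.

Let $g$ be affine and nonnegative on $\Omega_0$. We claim that the points $\xi$ with $g(p_\xi)<0$ lie in one ball of squared radius $\tau_2n$.

*Case 1*: The coefficient of $y$ in $g$ is nonpositive. Then $g(p_\xi)\ge g(\xi,F+\tau_1n)\ge0$ for all $\xi$.

*Case 2*: The coefficient is positive. After scaling, $g=\psi+\|x-z\|^2-c$ for some $z$ and $c$. Let $z'$ be the projection of $z$ on the cube, and let $x'$ be a grid point nearest to $z'$. We have $x_i'=z_i'$ whenever $z_i\ne z_i'$. Nonnegativity of $g$ at the lower point over $x'$ therefore gives

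$$c\le\tau_1n+\|x'-z\|^2\le\tau_2n+\|z'-z\|^2.$$

If $g(p_\xi)<0$, then $c>\|\xi-z\|^2\ge\|\xi-z'\|^2+\|z'-z\|^2$. This proves the claim.

Now fix a reply to every possible query about $\Omega_0$. For $\Omega_\xi$, give the same reply whenever it is still correct. Each reply for $\Omega_0$ is certified by a dual solution or a Farkas certificate. Let $g\ge0$ be the combination of the inequalities of $\Omega_0$ that occurs in this certificate. The reply remains correct for $\Omega_\xi$ unless $g(p_\xi)<0$.

Fix the random choices and run the method on $\Omega_0$. By the claim, the run on $\Omega_\xi$ is identical unless $\xi$ lies in one of $\nu$ balls. An output in $\Omega_0$ is not $\varepsilon$-approximate for a standard $\Omega_\xi$. An output outside $\Omega_0$ is cut off by some $g\ge0$, and it belongs to $\Omega_\xi$ only if $g(p_\xi)<0$. Success on a standard $\Omega_\xi$ thus confines $\xi$ to $\nu+1$ balls.

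Draw $\xi$ from $P^n$, where $P$ is given by Lemma 2 for $\tau_2$ and $A$. Each ball has probability at most $A^{-n}$, and $\Omega_\xi$ is standard with probability at least $1-A^{-n}$. Hence

$$\tfrac12(1-A^{-n})\le(\nu+1)A^{-n}.$$

Let $A$ tend to $B(\tau)$. □

Theorems 1 and 2 show that the optimal worst case count for LP methods is $B(\tau)^{n+o(n)}$.

## 6. Comparison with rectangular subdivision

Call a hyperrectangle $R\subset R_x$ *settled* if the usual linear underestimator on $R$ is at least $\psi^*-\varepsilon\Delta\varphi$ at all feasible points with $x\in R$. Each elimination, pruning or termination test of Phillips and Rosen rests on linear programs which show that their hyperrectangles are settled. When the method stops, these hyperrectangles cover $R_x$. The same holds for any other choice of branching directions and branching points.

**Theorem 3.** *Fix $0<A<\tau^{-1/2}$. For each $n$ there is a standard problem, with $k=n$ and $O(n)$ constraints, for which every cover of $R_x$ by settled hyperrectangles has at least $A^n$ members.*

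**Proof.** Choose $h$ with $\tau+h^2\le A^{-2}$. Take $d=\mathbf1$, and require each $(x_i,y_i)$ to lie in the convex hull of $\{(u,(u-\eta)^2):u\in J_h\}$. Then $\psi^*=0$, and over every point of the cube there is a feasible point with $\psi\le h^2n$.

Apply this at the center of a settled hyperrectangle with half-widths $r_i$. We get $h^2n-\sum_ir_i^2\ge-\tau n$. By the arithmetic-geometric mean inequality, its share of the volume of the cube is

$$\prod_ir_i\le(\tau+h^2)^{n/2}\le A^{-n}.\qquad\square$$

By Lemma 1, the ratio $\tau^{-1/2}/B(\tau)$ exceeds $1$ for $\tau\le\frac14$. It tends to $\sqrt{\pi e/2}\approx2.07$ as $\tau\to0$.

## 7. Explicit problems: The code

The polytopes of Section 5 are hard only because their description is hidden. We now construct explicit problems in which the good vertex encodes a satisfying input of a circuit.

With $B=B(\tau)$, the constant $B_0$ of the introduction satisfies

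$$\ln B_0=\int_0^{\ln B}(1-e^{-2u})\,du.$$

Since $B>1$, we have $B_0>\max\{1,B/\sqrt e\}$. Fix $0<\rho<\ln B_0$. By continuity of $B$ and convergence of Riemann sums, there are rationals $\tau_1\in(\tau,1)$ and $\gamma>1$, and an integer $S$, such that

$$\gamma^{S+2}<B(\tau_1),\qquad \ln\gamma\sum_{l=1}^S(1-\gamma^{-2l})>\rho. \tag{3}$$

Put $D_l=\tau_1\gamma^{2l}$, and fix $h$ with $h^2<\tau_1-\tau$. The inner code comes from the random coding argument for list decoding (Zyablov and Pinsker, 1981).

**Lemma 4.** *There is a constant $\Lambda$ with the following property. Given $b$ and a set $\Sigma$ with $|\Sigma|\le\gamma^b$, one can construct in time $2^{O(b)}$ a map $E:\Sigma^S\to[-1,1]^b$, with entries from a fixed finite set of rationals, such that for every $l\le S$, every $z\in J_h^b$ and every $u_1,\dots,u_{l-1}$, at most $\Lambda$ choices of $(u_l,\dots,u_S)$ satisfy $\|E(u)-z\|^2\le D_lb$.*

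**Proof.** Choose an integer $\Lambda$ with $\gamma^\Lambda\ge S\gamma^S|J_h|$. Take $P$ from Lemma 2 for $\tau_1$ and $A=\gamma^{S+2}$. Let the vectors $E(u)$ have law $P^b$ and be $(\Lambda+1)$-wise independent.

For given $l,z,u_1,\dots,u_{l-1}$ there are at most $\gamma^{(S-l+1)b}$ choices. Each falls in the ball with probability at most $\gamma^{(l-S-2)b}$. So some $\Lambda+1$ of them do with probability at most $\gamma^{-(\Lambda+1)b}$. There are at most $S\gamma^{Sb}|J_h|^b\le\gamma^{\Lambda b}$ cases, and hence some outcome works for all of them.

To find one, identify $\Sigma^S$ with a subset of a binary field of order $2^{O(b)}$. Take the field large enough that one element supplies the bits for $b$ samples from $P$. The values of a random polynomial of degree at most $\Lambda$ have the required independence. There are $2^{O(b)}$ such polynomials, and each can be tested in time $2^{O(b)}$. □

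For the outer code, let $K$ be a large constant and put

$$\kappa_l=\lfloor(1-\gamma^{-2l})K\rfloor,\qquad\kappa=\sum_l\kappa_l.$$

By (3), for all large $K$ we have $1\le\kappa_l<K$ and $\kappa\ln\gamma\ge\rho K$. Also

$$(K-\kappa_l)D_l\ge\tau_1K. \tag{4}$$

Consider a circuit with nodes $1,\dots,M$. The first $N$ nodes are the inputs, each later node is the NAND of two earlier nodes, and node $M$ is the output. We assume that $N$ is large in terms of the constants. Let $q$ be the least power of two with $q\ge M^3$, and put

$$a=\left\lceil\frac{N}{\kappa\log_2q}\right\rceil,\qquad b=\left\lceil\frac{a\ln q}{\ln\gamma}\right\rceil,\qquad n=Kb\le\frac{N\ln2}{\rho}+O(\log M). \tag{5}$$

Let $\Sigma$ be the set of polynomials in $\mathbb F_q[U]$ of degree less than $a$, and take $E$ from Lemma 4. Fix distinct $\alpha_1,\dots,\alpha_K\in\mathbb F_q$.

A *message* is a tuple $f=(f_1,\dots,f_S)$ of polynomials in $\mathbb F_q[U,V]$ with $\deg_Uf_l<a$ and $\deg_Vf_l<\kappa_l$. Its $j$th *column* is $f(U,\alpha_j)\in\Sigma^S$. Its *row* at $t\in\mathbb F_q$ is $f(t,V)$, which is described by $\kappa\log_2q$ bits.

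By interpolation, the rows at $a$ fixed points can be prescribed freely. Assign to each input of the circuit its own bit in one of these rows. Every message then determines an input vector, and every input vector arises in this way.

## 8. Explicit problems: The feasible region

Let $p=\lceil\log_2M\rceil$, and choose distinct $\omega_1,\dots,\omega_M\in\{0,1\}^p$. Let $\chi_i$ be the multilinear polynomial over $\mathbb F_q$ that equals $1$ at $\omega_i$ and $0$ on the rest of $\{0,1\}^p$. We introduce the following *items*, each with a finite set of possible values:

- columns $\mathsf C_j\in\Sigma^S$, for $1\le j\le K$;
- rows $\mathsf R_t$, for $t\in\mathbb F_q$, each a tuple of polynomials in $V$ of degrees less than $\kappa_1,\dots,\kappa_S$;
- node values $\mathsf G_i\in\{0,1\}$, for $1\le i\le M$;
- checksums $\mathsf H_i(r)\in\mathbb F_q$, for $0\le i\le M$ and $r\in\mathbb F_q^p$.

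They are subject to the following rules.

(R1) $\mathsf C_j(t)=\mathsf R_t(\alpha_j)$.

(R2) For $i\le N$, $\mathsf G_i$ equals its assigned bit in its assigned row. For $i>N$, it is the NAND of its two predecessors.

(R3) $\mathsf H_0(r)=0$ and $\mathsf H_i(r)=\mathsf H_{i-1}(r)+\chi_i(r)\mathsf G_i$.

(R4) $\mathsf H_i(\omega_j)=\mathsf G_j$ for $j\le i$.

(R5) $\mathsf H_i(r)=(1-r_s)\mathsf H_i(r')+r_s\mathsf H_i(r'')$ for each coordinate $s$, where $r'$ and $r''$ are $r$ with that coordinate replaced by $0$ and $1$.

(R6) $\mathsf G_M=1$.

A message gives a value to every item, with $\mathsf H_i(r)=\sum_{j\le i}\chi_j(r)\mathsf G_j$. These values obey (R1) to (R5). They obey (R6) exactly when the circuit accepts.

For every set $T$ of at most four items, and every assignment $\pi$ to $T$ that obeys all rules involving only items of $T$, take a linear variable $\mu_T(\pi)\ge0$. Require $\mu_{T'}$ to be the marginal of $\mu_T$ whenever $T'\subset T$. All the $\mu_T$ then have the same total mass $\mu_\emptyset$. Write $\mu_j$ for $\mu_{\{\mathsf C_j\}}$.

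Take $2n$ further linear variables $\zeta_i^\pm\ge0$, and complete the definition of $\Omega$ by

$$\mu_\emptyset+\sum_i(\zeta_i^++\zeta_i^-)=1,\qquad x=\Big(\sum_u\mu_j(u)E(u)\Big)_{j=1}^K+\zeta^+-\zeta^-.$$

Let $\varphi(x)=-\|x-\eta\mathbf1\|^2$. The cost of $\mu_j(u)$ is $\|E(u)-\eta\mathbf1\|^2$. The cost of $\zeta_i^\pm$ is $\|{\pm e_i}-\eta\mathbf1\|^2+\tau_1n$, where $e_i$ is a unit vector. All other costs are zero.

The polytope $\Omega$ is the convex hull of the $2n$ points with some $\zeta_i^\pm=1$ and the possibly empty face $\mu_\emptyset=1$. The $2n$ points ensure that $\Omega\ne\emptyset$ and $R_x=[-1,1]^n$. At each of them $\psi=\tau_1n$, and $d^{\mathrm t}y\le\eta^2n+3+\tau_1n\le F$ for large $n$. On the face we also have $0\le d^{\mathrm t}y\le F$. Thus the problem is standard.

On the face $\mu_\emptyset=1$, the $j$th block $x^j$ of $x$ is the mean of $E(u)$ under $\mu_j$. The objective is therefore a sum of variances:

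$$\psi=\sum_{j=1}^K\sum_u\mu_j(u)\,\|E(u)-x^j\|^2. \tag{6}$$

If the circuit is satisfiable, the point masses given by an accepted message are feasible and have $\psi=0$.

There are $2^{O(\log^2M)}$ items, each with at most $\max\{\gamma^{Sb},q^\kappa\}$ values. So the length of the problem and the time to construct it are at most

$$2^{cn/K+O(\log^2M)}, \tag{7}$$

where $c$ does not depend on $K$.

## 9. Analysis of the reduction

Fix a feasible point with $\mu_\emptyset=1$. The items need not have a joint distribution. However, any event involving at most four items has a well-defined probability. Below, $t\in\mathbb F_q$ and $r\in\mathbb F_q^p$ are independent and uniform, and probabilities are also averaged over them.

**Lemma 5.** *If the circuit rejects the message $f$, then $\Pr[\mathsf R_t=f(t,V)]\le(K+3)/M$.*

**Proof.** Call an item *right* if it has the value given by $f$, and *wrong* otherwise.

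We first treat the inputs. The law of $\mathsf C_j$ does not depend on $t$, and distinct columns agree at fewer than $a$ points. By (R1),

$$\Pr[\mathsf R_t\text{ right},\ \mathsf C_j\text{ wrong}]\le a/q.$$

Suppose input $i$ is stored in row $t'$. If $\mathsf G_i$ is wrong, then $\mathsf R_{t'}(\alpha_j)\ne f(t',\alpha_j)$ for some $j$. Take a union bound over $j$ in the law of $(\mathsf R_t,\mathsf R_{t'},\mathsf G_i)$. In the law of $(\mathsf R_t,\mathsf R_{t'},\mathsf C_j)$, the $j$th event makes $\mathsf C_j$ wrong. Hence

$$\Pr[\mathsf R_t\text{ right},\ \mathsf G_i\text{ wrong}]\le Ka/q\qquad(i\le N). \tag{8}$$

Next we show that

$$\Pr[\mathsf G_j\text{ wrong},\ \mathsf H_i(r)\text{ right}]\le p/q\qquad(j\le i). \tag{9}$$

For items $X,Y$ write $\beta(X,Y)=\Pr[X\text{ wrong},Y\text{ right}]$. The joint law of three items gives $\beta(X,Z)\le\beta(X,Y)+\beta(Y,Z)$. Let $r^{(s)}$ have its first $s$ coordinates from $r$ and the rest from $\omega_j$. By (R4), $\beta(\mathsf G_j,\mathsf H_i(r^{(0)}))=0$.

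Fix $r_1,\dots,r_{s-1}$, and consider the two checksums obtained from $\mathsf H_i(r^{(s-1)})$ by setting coordinate $s$ to $0$ and to $1$. Let $\delta_0,\delta_1$ be their deviations from the right values. The law of this pair does not depend on $r_s$, and the pair is nonzero if $\mathsf H_i(r^{(s-1)})$ is wrong. By (R5), the deviation of $\mathsf H_i(r^{(s)})$ is $(1-r_s)\delta_0+r_s\delta_1$. For a nonzero pair this vanishes for at most one $r_s$. Thus

$$\beta(\mathsf H_i(r^{(s-1)}),\mathsf H_i(r^{(s)}))\le1/q,$$

and summing over $s$ proves (9).

Finally let $P_i$ be the probability that $\mathsf R_t$ and $\mathsf H_i(r)$ are both right. We must bound $P_0$. By (R3),

$$P_{i-1}-P_i\le\Pr[\mathsf R_t\text{ right},\ \mathsf H_{i-1}(r)\text{ right},\ \mathsf G_i\text{ wrong}].$$

For $i\le N$ this is at most $Ka/q$, by (8). For $i>N$, drop the condition on $\mathsf R_t$ and use the joint law of $\mathsf H_{i-1}(r)$, $\mathsf G_i$ and the two predecessors of node $i$. A wrong node has a wrong predecessor, so (9) gives the bound $2p/q$.

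By (R6), $\mathsf G_M$ is always wrong, so (9) also gives $P_M\le p/q$. Since $a,p\le M$, we obtain $P_0\le(K+3)M^2/q\le(K+3)/M$. □

Lemma 5 excludes any one rejected message. The code reduces the messages that must be excluded to a bounded number.

**Lemma 6.** *If the circuit is unsatisfiable and $N$ is sufficiently large, then $\psi>\tau n$ on $\Omega$.*

**Proof.** By concavity it suffices to treat a point with $\mu_\emptyset=1$. Choose $z^j\in J_h^b$ with $\|x^j-z^j\|^2\le h^2b$.

We define *candidates*, which are initial parts of messages. The empty tuple is a candidate. Given a candidate $(f_1,\dots,f_{l-1})$ with $l\le S$, let $\mathcal L_j$ be the set of $l$th components of those $u\in\Sigma^S$ for which

$$u_i=f_i(U,\alpha_j)\ \text{ for all }i<l,\qquad\|E(u)-z^j\|^2\le D_lb.$$

By Lemma 4, $|\mathcal L_j|\le\Lambda$. Declare $(f_1,\dots,f_l)$ a candidate if $f_l(U,\alpha_j)\in\mathcal L_j$ for at least $\kappa_l$ indices $j$. Any $\kappa_l$ columns determine $f_l$, so a candidate has at most $(1+\Lambda)^K$ such extensions. The total number of candidates is therefore bounded independently of the circuit.

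Draw $t$, and draw a row $\varrho$ from the law of $\mathsf R_t$. For each $j$, draw $u^j$ from the conditional law of $\mathsf C_j$ given $\mathsf R_t=\varrho$. Then $u^j(t)=\varrho(\alpha_j)$. For every value of $t$, the law of $u^j$ is $\mu_j$. Consider two exceptional events:

(a) $\varrho=f(t,V)$ for some candidate $f$ of length $S$;

(b) for some nonempty candidate $(f_1,\dots,f_l)$ and some $j$, the polynomials $u_l^j$ and $f_l(U,\alpha_j)$ are distinct but agree at $t$.

Event (a) has probability $O(1/M)$ by Lemma 5. Event (b) has probability $O(a/q)=O(1/M)$.

Suppose neither occurs. Take a longest candidate $(f_1,\dots,f_{l-1})$ with $f_i(t,V)=\varrho_i$ for all $i<l$. Since (a) fails, $l\le S$. Since (b) fails, $u_i^j=f_i(U,\alpha_j)$ for all $i<l$ and all $j$.

Assume that $\|E(u^j)-z^j\|^2\le D_lb$ for $\kappa_l$ indices $j$. For these indices $u_l^j\in\mathcal L_j$, so interpolating them gives an $f_l$ that extends the candidate. The polynomials $f_l(t,V)$ and $\varrho_l$ have degree less than $\kappa_l$ and agree at $\kappa_l$ points. They are therefore equal, which contradicts the choice of a longest candidate.

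It follows from (4) that, outside the exceptional events,

$$\sum_j\|E(u^j)-z^j\|^2\ge(K-\kappa_l)D_lb\ge\tau_1n.$$

By (6), the expectation of the left side is $\psi+\sum_j\|x^j-z^j\|^2$. Hence $\psi\ge(\tau_1-h^2-O(1/M))n$, which exceeds $\tau n$ for large $N$. □

We can now prove the result for explicit problems.

**Theorem 4.** *Let $A\ge1$, and suppose an algorithm finds an $\varepsilon$-approximate point of every rational standard problem of length $L$ in time $A^nL^{O(1)}$. Then for every $\delta>0$, the satisfiability of Boolean circuits with $N$ inputs and at most $2^{N^{1/3}}$ gates of fan-in two can be decided in time*

$$O\left(2^{(\ln A/\ln B_0+\delta)N}\right).$$

**Proof.** Convert the circuit to NAND gates, construct the problem of Section 8, and run the algorithm. If the circuit is satisfiable, the returned value is at most $\tau n$. Otherwise it exceeds $\tau n$, by Lemma 6.

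Since $\log^2M=o(N)$, (5) and (7) bound the total time by

$$2^{(\ln A+c'/K)N/\rho+o(N)},$$

where $c'$ does not depend on $K$. Choose $\rho$ close to $\ln B_0$, and then choose $K$ large. □

For $A<B_0$ this is exponentially faster than exhaustive search. In particular, a polynomial time algorithm for any fixed $\varepsilon<\sigma_0$ would decide these circuits in time $O(2^{\delta N})$ for every $\delta>0$.

## 10. Conclusions

At a fixed tolerance, the worst case work of the best LP method grows by the factor $B(\varepsilon/\sigma_0)$ per nonlinear variable. Multiple-cost-row linear programming over an unchanged feasible region attains this factor. Rectangular subdivision with the usual underestimators does not when $\varepsilon\le\sigma_0/4$. Unless general circuit satisfiability has subexponential algorithms, the a priori bound $\sigma_0$ is also exactly the tolerance below which polynomial time ceases to suffice.

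The constant hidden in Theorem 1 may be large, and no claim is made about practical running times. For explicit problems a factor of less than $\sqrt e$ remains between Theorems 1 and 4. It comes from decoding the code one level at a time. Binary codes that can be list decoded up to capacity in subexponential time have recently been announced (arXiv:2612.45669). We do not know whether codes of that strength can be used in Section 8.

## References

C. Ari and R. Hildebrand, "Curvature batching for integer and mixed-integer quadratic programming," arXiv:2604.04851 (2026).

I. Bárány and Z. Füredi, "Computing the volume is difficult," *Discrete & Computational Geometry* 2 (1987) 319-326.

M. Bellare and P. Rogaway, "The complexity of approximating a nonlinear program," *Mathematical Programming* 69 (1995) 429-441.

T. Berger, *Rate Distortion Theory* (Prentice-Hall, Englewood Cliffs, NJ, 1971).

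A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits, "Deterministic and randomized polynomial-time approximation of radii," *Mathematika* 48 (2001) 63-105.

I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. (Cambridge University Press, Cambridge, 2011).

A. Del Pia, "Subdeterminants and concave integer quadratic programming," arXiv:1810.02763 (2018).

A. Del Pia, "Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming," arXiv:2607.29386 (2026).

V. Guruswami and A. Rudra, "Better binary list decodable codes via multilevel concatenation," *IEEE Transactions on Information Theory* 55 (2009) 19-26.

Y.T. Kalai, R. Raz and R.D. Rothblum, "How to delegate computations: The power of no-signaling proofs," in: *Proceedings of the 46th ACM Symposium on Theory of Computing* (2014) 485-494.

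C. Knauer, S. König and D. Werner, "Fixed-parameter complexity and approximability of norm maximization," *Discrete & Computational Geometry* 53 (2015) 276-295.

"List decoding binary LDPC codes up to capacity in subexponential time," arXiv:2612.45669 (2027).

A.L. McKellips, "Simple tight bounds on capacity for the peak-limited discrete-time channel," in: *Proceedings of the IEEE International Symposium on Information Theory* (2004) 348.

MIT Hardness Group, J. Brunner, E.D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch, "ETH is dead, long live SH," arXiv:2611.02650 (2026).

A.T. Phillips and J.B. Rosen, "A parallel algorithm for constrained concave quadratic global minimization," *Mathematical Programming* 42 (1988) 421-448.

F.M. Pirani, "DC decompositions and cutting-plane approximation: Geometry and complexity," arXiv:2609.28319 (2026).

J.B. Rosen and P.M. Pardalos, "Global minimization of large-scale constrained concave quadratic problems by separable programming," *Mathematical Programming* 34 (1986) 163-174.

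H.D. Sherali and W.P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM Journal on Discrete Mathematics* 3 (1990) 411-430.

S.A. Vavasis, "On approximation algorithms for concave quadratic programming," in: C.A. Floudas and P.M. Pardalos, eds., *Recent Advances in Global Optimization* (Princeton University Press, Princeton, NJ, 1992) 3-18.

V.V. Zyablov and M.S. Pinsker, "List concatenated decoding," *Problemy Peredachi Informatsii* 17(4) (1981) 29-33.
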